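# Optimum Sequential Interval Estimation in Bernoulli Trials with Coverage at Every Parameter Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential, possibly randomized, confidence intervals of fixed width for a binomial proportion $\theta$. The goal is to minimize the number of samples, averaged over a prior, while guaranteeing coverage $1-\alpha$ for *every* $\theta$. Yaacoub, Moustakides and Mei left this problem open and solved the version in which coverage is also averaged. We solve it exactly for every width, every level and every prior of full support, and for an arbitrary prior under a sufficiently large finite horizon. The continuum of constraints reduces to finitely many, and all optimum schemes obey a backward recursion driven by the prior and a second, finitely supported measure. For priors of full support, we bound every optimum stopping time explicitly and find the sharp asymptotics of its smallest and largest values as $\alpha\to0$. For these priors and small $\alpha$, no measure of infinite support can serve as a Lagrange multiplier. Finally, a linear program of polynomial size gives a scheme with guaranteed coverage that is within $\varepsilon$ samples of optimum, for any prior and also for the minimax criterion.

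## I. Introduction

Estimating a binomial proportion $\theta$ with a prescribed margin $h$ and confidence $1-\alpha$ is a routine task in clinical studies, auditing and Monte Carlo verification. The necessary sample size depends strongly on $\theta$, so it pays to sample sequentially. The rule of Chow and Robbins [2] attains the nominal coverage as $h\to0$. The schemes of Frey [3] and of Chen and Chen [4] are tuned to attain it for every $\theta$ at a given $h$. These works do not identify the best possible scheme.

Yaacoub, Moustakides and Mei [1] obtained an exactly optimum scheme by averaging both the sample size and the coverage over a prior. For symmetric Beta priors they showed that its stopping time has deterministic upper and lower limits. Averaged coverage, however, gives no guarantee at the true $\theta$. In their Remark 1 they formulate the problem with coverage at every $\theta$, suggest that it is the more meaningful one, and leave it unsolved.

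The closest earlier work on that problem is the thesis of Asparouhov [5]. It gives numerical lower bounds on the average sample size, and procedures that nearly attain them and are asymptotically optimum as $h\to0$. It also presents Lorden's *Push* construction of intervals. Bartroff and Chakraborty [6] developed Push for fixed samples and proved it optimum among monotone intervals with endpoints on a grid. Exactly optimum sequential procedures are well understood when there are *finitely many* error constraints, through Lagrange multipliers [7]–[9] or linear programming [10], [11].

The purpose of this work is to solve the problem of [1, Remark 1] exactly. For every prior of full support, we show that an optimum scheme exists, that all optimum schemes are bounded, and that they are characterized by a backward recursion in which finitely many parameter values carry all the weight of the coverage constraint.

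Finiteness is the main difficulty. Least favorable priors are usually shown to be discrete because the risk is analytic [12], but here the coverage need not even be continuous in $\theta$. For fixed samples one can use monotone likelihood ratio [13], [14], but optional stopping destroys this property. We show that enough of it survives. The range of possible intervals splits into finitely many cells, and within each cell all terminal states are ordered by the likelihood ratios that matter. This reduces the choice of an arbitrary randomized estimator to a finite-dimensional convex problem.

Section II develops this reduction and the solution for a finite horizon. Section III removes the horizon and studies the optimum schemes. Section IV treats computation and gives an example, and Section V concludes. The longer proofs are collected in the Appendix.

## II. Proposed Framework

Let $X_1,X_2,\ldots$ be i.i.d. Bernoulli($\theta$) and $S_t=X_1+\cdots+X_t$. Fix $h\in(0,\frac12)$ and $\alpha\in(0,1)$, and put $w=2h$ and $\gamma=1-\alpha$. A *window* is an interval $I_L=[L,L+w]$ with $L\in[0,1-w]$. Intervals that extend beyond $[0,1]$ offer no advantage.

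A *scheme* is a stopping time $T$ together with a window $I_L$ selected at time $T$. Both may depend on an independent random variable drawn before sampling. The error of the scheme is
$$e(\theta)=\mathsf P(T=\infty\text{ or }\theta\notin I_L\mid\theta),$$
and the scheme is *valid* if $e(\theta)\le\alpha$ for all $\theta\in[0,1]$. Given a prior $\pi$, write $\mathsf E[T]=\int\mathsf E[T|\theta]\,\pi(d\theta)$. Our problem, which is (3) in [1], is
$$V=\inf_{T,L}\mathsf E[T],\quad\text{subject to: }\sup_\theta e(\theta)\le\alpha. \tag{1}$$
We denote by $V_N$ the same infimum over schemes with $T\le N$.

A *state* $y=(s,f)$ records the numbers of successes and failures. Its successors are $y^1=(s+1,f)$ and $y^0=(s,f+1)$, and the initial state is denoted by $0$. Put
$$|y|=s+f,\qquad p_y(\theta)=\theta^s(1-\theta)^f,\qquad \pi_y=\int p_y\,d\pi .$$

Consider a scheme with $T\le N$. Given a binary word with counts $y$, the event $\{T>|y|\}$ depends only on the randomization. Let $r_y$ be the sum of its probabilities over all such words. Define $\mu_y(A)$ in the same way from the event $\{T=|y|,\,L\in A\}$, and let $q_y$ be the total mass of $\mu_y$. Then
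$$q_0+r_0=1,\qquad q_{s,f}+r_{s,f}=r_{s-1,f}+r_{s,f-1}\ \ (s+f\ge1),\qquad r_y=0\ \ (|y|=N), \tag{2}$$
where terms with a negative index vanish, and
$$\mathsf E[T|\theta]=\sum_y r_y\,p_y(\theta),\qquad e(\theta)=\sum_y p_y(\theta)\,\mu_y\{L:\theta\notin I_L\}. \tag{3}$$
Conversely, every nonnegative $(r,\mu)$ satisfying (2) is realized by a scheme: at $y$, stop with probability $q_y/(q_y+r_y)$ and draw $L$ from $\mu_y/q_y$.

Because $e$ can jump, we also use *one-sided points* $\theta+$, for $0\le\theta<1$, and $\theta-$, for $0<\theta\le1$. The window $I_L$ contains $\theta+$ if $L\le\theta<L+w$, and contains $\theta-$ if $L<\theta\le L+w$. We set $p_y(\theta\pm)=p_y(\theta)$. Formula (3) then defines $e(\theta\pm)$. These are the one-sided limits of $e$, and $e(\theta)\le e(\theta\pm)$. Hence a bounded scheme is valid as soon as $e\le\alpha$ on $(0,1)$, and it then satisfies $e\le\alpha$ at every one-sided point.

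The *Hoeffding scheme* of size $n$ takes $n$ samples and reports a window containing all $\theta\in[0,1]$ with $|\theta-S_n/n|\le h$. Its error is at most $2\exp(-2nh^2)$. This is at most $\alpha/2$ when $n$ equals
$$n_0=\left\lceil \frac{\log(4/\alpha)}{2h^2}\right\rceil . \tag{4}$$

### A. The Unconstrained Problem

Let $\lambda$ place weights $\lambda_i>0$ on finitely many one-sided points $\xi_i$, and let $|\lambda|=\sum_i\lambda_i$. Define the stopping costs
$$C_y(L)=\sum_{i:\ \xi_i\notin I_L}\lambda_i\,p_y(\xi_i),\qquad C_y=\min_L C_y(L), \tag{5}$$
and the backward recursion
$$W_y=\min\{C_y,\ \pi_y+W_{y^1}+W_{y^0}\}\ \ (|y|<N),\qquad W_y=C_y\ \ (|y|=N). \tag{6}$$
For $|y|<N$ put $\Delta_y=\pi_y+W_{y^1}+W_{y^0}-W_y\ge0$. In (6), samples are priced by $\pi$ and errors by $\lambda$. Up to normalization, the recursion of [1] is the case $\lambda=\pi/c$.

**Lemma 1.** *Every scheme with $T\le N$ satisfies*
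$$\mathsf E[T]+\sum_i\lambda_i e(\xi_i)=W_0+\sum_{|y|<N} r_y\Delta_y+\sum_y\int\big(C_y(L)-W_y\big)\,\mu_y(dL). \tag{7}$$
*The minimum of the left side is $W_0$, and $V_N\ge W_0-\alpha|\lambda|$.*

*Proof.* Multiplying (2) by $W_y$ and summing gives
$$\sum_y(q_y+r_y)W_y=W_0+\sum_{|y|<N}r_y(W_{y^1}+W_{y^0}).$$
Together with (3) this yields (7), in fact for arbitrary numbers $W_y$. Under (6), the two sums on the right of (7) are nonnegative, and they vanish for a scheme that follows the minima in (5) and (6). ∎

This lower bound is standard. We now show that a finitely supported $\lambda$ makes it exact.

### B. The Constrained Problem

Fix $N\ge1$. For integers $\sigma,\tau\ge1$ with $\sigma+\tau\le N$, the equation
$$\Big(1+\frac wx\Big)^{\sigma}\Big(1-\frac{w}{1-x}\Big)^{\tau}=1 \tag{8}$$
has one root in $(0,1-w)$, since its left side decreases strictly from $\infty$ to $0$. Let $0=c_0<c_1<\cdots<c_J=1-w$ consist of these roots and the two endpoints, so that $J\le1+N(N-1)/2$. We call $[c_{j-1},c_j]$ *cell $j$*.

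**Lemma 2.** *For each cell $j$ there is a total order $\prec_j$ on the states $|y|\le N$ with the following property. If $0<\theta<\theta'<1$ and $c_{j-1}\le\theta<\theta'-w\le c_j$, then $p_y(\theta')/p_y(\theta)$ is nondecreasing along $\prec_j$.*

*Proof.* For $y'-y=(\sigma,\tau)\ne0$ let
$$\phi(x)=\log\frac{p_{y'}(x)}{p_y(x)}=\sigma\log x+\tau\log(1-x).$$
If $\sigma\tau\le0$, then $\phi$ is strictly monotone. Otherwise $\phi$ is concave or convex, $|\sigma|+|\tau|\le N$, and $\phi(x+w)=\phi(x)$ only at a root of (8). Thus the ratios $p_y(x+w)/p_y(x)$ are distinct and keep their order throughout the interior of cell $j$. This order is $\prec_j$.

Let $y\prec_jy'$. By continuity, $\phi(x+w)\ge\phi(x)$ at $x=\theta$ and at $x=\theta'-w$. If $\phi$ is monotone, it is therefore increasing. If it is concave, its slope over $[\theta,\theta']$ is at least its slope over $[\theta'-w,\theta']$. If it is convex, its slope over $[\theta,\theta']$ is at least its slope over $[\theta,\theta+w]$. In each case $\phi(\theta')\ge\phi(\theta)$. ∎

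A *labeled* scheme has $T\le N$ and also reports the index $j$ of a cell containing $L$. Let $m_{yj}$ be the part of $q_y$ that carries label $j$. More generally, an *array* is any nonnegative $m=(m_{yj})$ whose sums $q_y=\sum_jm_{yj}$ satisfy (2) for some $r\ge0$. An array determines $r$, and its cost $\sum_yr_y\pi_y$ is affine in $m$.

Every array also defines a real statistic. Lay *blocks* of lengths $m_{yj}$ end to end on a segment $[0,M]$, sorted first by $j$ and then by $\prec_j$. Stop according to $(q,r)$ and, upon stopping at $y$, draw $Z$ uniformly from the blocks of $y$. We call $Z$ the *rank*. It has density $p_y(\theta)$ on the blocks of $y$, so for $0<\theta<1$ its distribution function $F_\theta$ is continuous and strictly increasing on $[0,M]$.

A *chain* is a set $\theta_1<\cdots<\theta_k$ in $(0,1)$ with all gaps larger than $w$. It has at most $1/h$ points. We say that $m$ *separates* the chain if there are $0=z_0\le\cdots\le z_k=M$ with
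$$F_{\theta_i}(z_i)-F_{\theta_i}(z_{i-1})\ge\gamma,\qquad i=1,\ldots,k. \tag{9}$$

**Lemma 3.** *If a labeled scheme has $e\le\alpha$ on a chain, then its array separates that chain.*

**Lemma 4.** *Suppose an array separates every chain. Then there are functions $a,b:(0,1)\to[0,M]$ with*
$$a(\theta)=\sup_{0<\theta'<\theta-w}b(\theta'),\qquad F_\theta(b(\theta))-F_\theta(a(\theta))=\gamma, \tag{10}$$
*where $\sup\varnothing=0$. The scheme that stops according to the array and reports*
$$L=\min\big\{1-w,\ \inf\{\theta:b(\theta)\ge Z\}\big\} \tag{11}$$
*is valid.*

Both lemmas are proved in the Appendix. Recursion (10) is the Push idea [5], [6], applied to the rank. Together the lemmas show that an array which can be completed to meet the constraints on each chain separately yields a scheme that meets all constraints at once. This leads to our main result.

**Theorem 1.** *Let $\pi$ be any prior. Let $N\ge1$ be such that some scheme with $T\le N$ has $\sup_\theta e(\theta)<\alpha$; any $N\ge n_0$ qualifies.*

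*i) The value $V_N$ is attained by a scheme of the form (11).*

*ii) There is a measure $\lambda$ on at most $(N+1)^4/(4h)$ one-sided points $\xi_i$ for which*
$$V_N=W_0-\alpha|\lambda|. \tag{12}$$
*In particular, the optimum value is unchanged if only the constraints $e(\xi_i)\le\alpha$ are kept. If $N\ge n_0$, then $|\lambda|\le2n_0/\alpha$.*

*iii) For this $\lambda$, a valid scheme with $T\le N$ is optimum if and only if $e(\xi_i)=\alpha$ for all $i$ and, almost surely, it continues only where $\Delta_y=0$, stops only where $W_y=C_y$, and reports an $L$ minimizing $C_y(L)$.*

*iv) If $h$, $\alpha$ and the first $N$ moments of $\pi$ are given algebraic numbers, then $V_N$ is algebraic and an optimum scheme can be computed exactly in finitely many steps.*

*Proof.* See the Appendix. ∎

**Remark 1.** Since $\pi$ is arbitrary, the theorem also applies to the minimization of $\sup_\theta\mathsf E[T|\theta]$ under the same horizon. The proof shows that the vectors $r$ of valid schemes form a compact convex set. So do the vectors $(\pi_y)_{|y|\le N}$, and the cost is bilinear in the two. The minimax theorem therefore gives a prior for which every minimax scheme is optimum.

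## III. Properties of the Optimum Solution

### A. Upper and Lower Limits for the Stopping Time

Suppose that $\pi$ has full support in $[0,1]$. Let $\beta(\delta)$ be the infimum of its mass over closed subintervals of length $\delta$. It is positive, since each such interval contains one of finitely many fixed intervals of length $\delta/2$.

**Theorem 2.** *Let $\pi$ have full support and put*
$$N_*=1+\left\lfloor\frac1{h^2}\log\frac{2n_0}{\alpha\,\beta(h^2/2)}\right\rfloor . \tag{13}$$
*Then $V=V_{N_*}$, and every optimum scheme for (1) has $T\le N_*$ almost surely under every $\theta$. Hence Theorem 1 with $N=N_*$ solves (1) and describes all its solutions.*

*Proof.* See the Appendix. ∎

For a fixed Beta prior, $N_*=O\big(h^{-2}\log\frac1{\alpha h}\big)$. The proof compares the cost of stopping with the cost of one more sample, as in [15] and [1].

A lower limit is harder to obtain, because it requires information about where the unknown $\lambda$ puts its mass. Let
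$$K(x,\theta)=x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta}$$
and
$$D(x)=\min_{u,v\in[0,1],\ v-u\ge w}\ \max\{K(x,u),K(x,v)\}. \tag{14}$$

**Theorem 3.** *Fix $h$ and a prior of full support. For each $\alpha$, let $T_{\rm o}$ be the stopping time of any optimum scheme for (1). As $\alpha\to0$,*
$$\frac{|y|\,D(s/|y|)}{\log(1/\alpha)}\to1 \tag{15}$$
*uniformly over all states $y=(s,f)$ with $q_y>0$. The smallest and largest possible values of $T_{\rm o}$ satisfy*
$$t_{\rm lo}\sim\frac{\log(1/\alpha)}{|\log(1-2h)|},\qquad t_{\rm up}\sim\frac{2\log(1/\alpha)}{|\log(1-4h^2)|}. \tag{16}$$
*Moreover, for every $\theta\in[0,1]$,*
$$\mathsf E[T_{\rm o}|\theta]\sim\frac{\log(1/\alpha)}{D(\theta)}\sim\inf_{\text{valid schemes}}\mathsf E[T|\theta]. \tag{17}$$

*Proof.* See the Appendix. ∎

**Remark 2.** Both properties discovered in [1] thus persist under uniform coverage. Relation (15) is an asymptotic shape in the sense of Schwarz [16], and the lower bound in (17) uses a familiar change of measure for overlapping hypotheses, as in [17]. The new point is that the exact optimum follows this shape on every path, whichever prior of full support is used.

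### B. Discreteness of the Multiplier

One might expect an optimum scheme to need coverage exactly $1-\alpha$ over whole intervals of $\theta$, and the multiplier to have a density. The next theorem shows otherwise.

**Theorem 4.** *Let $\alpha<\frac12$. For every valid scheme with $1\le T\le N$ there is a valid scheme, with the same law of $(T,S_T)$ under every $\theta$, for which $e(\theta)<\alpha$ outside a finite set.*

*Proof.* See the Appendix. ∎

**Remark 3.** Call a finite measure $\nu$ on $[0,1]$ a Lagrange multiplier if $\mathsf E[T]+\int(e-\alpha)\,d\nu\ge V$ for all bounded schemes. Suppose that $\pi$ has full support, $\alpha<\frac12$, and some optimum scheme has $T\ge1$. By Theorem 3, the last condition holds for small $\alpha$. Inserting the optimum scheme supplied by Theorem 4 shows that every multiplier has finite support. In particular, no choice of $c$ makes the measure $\pi/c$ of [1] a multiplier for (1).

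## IV. Computation and an Example

Theorem 1 iv) comes with no useful bound on running time. If a fraction of a sample may be sacrificed, linear programming suffices, with no loss of coverage.

**Theorem 5.** *Let $\varepsilon\in(0,1)$. There is an explicit polytope of bounded valid schemes, with a number of variables and constraints polynomial in $1/h$, $1/\varepsilon$ and $\log(1/\alpha)$, that has the following property. For every valid scheme $(T,L)$, the polytope contains a scheme with*
$$\mathsf E[T'|\theta]\le\mathsf E[T|\theta]+\varepsilon\quad\text{for all }\theta.$$
*For rational $h,\alpha,\varepsilon$, one can therefore compute a valid scheme within $\varepsilon$ of optimum in time polynomial in $1/h$, $1/\varepsilon$ and the input length. This holds for (1) with any prior whose moments are supplied as rational numbers, and for the criterion $\sup_\theta\mathsf E[T|\theta]$. No horizon is imposed on the competing schemes.*

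*Proof.* See the Appendix. ∎

The following case can be checked by hand. Let $h=\alpha=\frac14$ and $\pi=\mathrm{Beta}(2,2)$. We claim that $V=\frac32$.

For the lower bound, give weight $1$ to each of $0+$ and $1-$, and weight $2$ to each of $\frac14+$, $\frac12-$, $\frac12+$, $\frac34+$. No window contains both members of any of the pairs $(0+,\frac12+)$, $(\frac12-,1-)$, $(\frac14+,\frac34+)$. Hence $C_y\ge H_y$, where
$$H_y=\min\{p_y(0),2p_y(\tfrac12)\}+\min\{p_y(1),2p_y(\tfrac12)\}+2\min\{p_y(\tfrac14),p_y(\tfrac34)\}.$$
The difference $H_y-H_{y^1}-H_{y^0}$ equals $2^{-n}$ at $(n,0)$ and $(0,n)$ for $n\ge1$, equals $(3/16)^n$ at $(n,n)$, and vanishes elsewhere. By Jensen's inequality it is at most $\pi_y$, since $\mathsf E[\theta]=\frac12$ and $\mathsf E[\theta(1-\theta)]=\frac15$. Theorem 2 and identity (7), with $H$ in place of $W$, give $V\ge H_0-\alpha|\lambda|=4-\frac{10}4=\frac32$.

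For the upper bound, take one or two samples with equal probability, and put all the mass of the array in one cell. The blocks $(0,2),(0,1),(1,1),(1,0),(2,0)$ have monotone likelihood ratio, and chains have at most two points. By Lemma 4 and symmetry, it suffices to check that $F_\theta(z)=\frac34$ implies $F_{\theta+1/2}(z)\le\frac14$ for $0<\theta\le\frac14$. Such a $z$ lies in the second or the third block, and $F_{\theta+1/2}(z)$ equals, respectively,
$$\frac{1-\frac32\theta-\theta^2}{4(1-\theta)}\qquad\text{or}\qquad\frac14-\frac{(\theta-\frac14)^2}{\theta(1-\theta)}.$$
Both are at most $\frac14$.

## V. Conclusions

We solved the sequential fixed-width problem for a binomial proportion, among randomized schemes, with coverage required at every parameter value. The solution has the form of the Bayesian recursion of [1], except that errors are priced by a finitely supported measure. For priors of full support, the optimum stopping time is bounded above and, for small $\alpha$, also bounded below.

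For priors without full support, and for the minimax criterion, our exact results require a horizon. Without one we obtain schemes within $\varepsilon$ samples of optimum, and we do not know whether a finitely supported multiplier exists.

## Appendix

**Proof of Lemma 3.** Write $\mathsf P_x$ for probability given the parameter $x$. Let $\theta<\theta'$ be consecutive points of the chain. We find $z$ such that
$$F_\theta(z)\ge\mathsf P_\theta(L\le\theta),\qquad F_{\theta'}(z)\le\mathsf P_{\theta'}(L<\theta'-w). \tag{18}$$

Suppose first that $\theta<c_j<\theta'-w$ for some $j$. Then
$$\{L\le\theta\}\subset\{\text{label}\le j\}\subset\{L<\theta'-w\}.$$
The right end $z$ of the blocks with label at most $j$ satisfies (18).

Otherwise $c_{j-1}\le\theta<\theta'-w\le c_j$ for some $j$. The event $\{L\le\theta\}$ then includes all labels below $j$ and none above $j$. Hence
$$\mathsf P_x(L\le\theta)=\mathsf P_x(\text{label}<j)+\sum_yg_y\,p_y(x),$$
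with numbers $0\le g_y\le m_{yj}$ that do not depend on $x$. Choose $z$ within the blocks of label $j$ so that $F_\theta(z)=\mathsf P_\theta(L\le\theta)$. By Lemma 2, these blocks are sorted by increasing $p_y(\theta')/p_y(\theta)$. The Neyman–Pearson lemma gives $F_{\theta'}(z)\le\mathsf P_{\theta'}(L\le\theta)$, and (18) follows.

Use these points as $z_1,\ldots,z_{k-1}$, with $z_0=0$ and $z_k=M$. The left side of (9) is at least $\mathsf P_{\theta_i}(\theta_i-w\le L\le\theta_i)\ge\gamma$. In particular, the $z_i$ increase. ∎

**Proof of Lemma 4.** For a chain, set $\hat z_0=0$ and solve successively
$$F_{\theta_i}(\hat z_i)=\gamma+F_{\theta_i}(\hat z_{i-1}).$$
By induction, $\hat z_i$ exists and $\hat z_i\le z_i$ for any points satisfying (9). Let $b(\theta)$ be the supremum of $\hat z_k$ over chains ending at $\theta$, and define $a$ by the first equation in (10). A chain ending at $\theta$ is obtained by appending $\theta$ to the empty set or to a chain ending below $\theta-w$. Since $F_\theta$ is continuous and increasing, the second equation in (10) follows.

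The function in (11) is nondecreasing in $Z$, hence measurable. Suppose $a(\theta)<Z\le b(\theta)$. Then $b(\theta')<Z$ for all $\theta'<\theta-w$, so $\theta-w\le L\le\theta$. Thus $e\le\alpha$ on $(0,1)$, and the scheme is valid. ∎

**Proof of Theorem 1.** For a chain $\Theta$, let $\mathcal K_\Theta$ be the set of arrays of labeled schemes with $e\le\alpha$ on $\Theta$. In each cell only finitely many sets $I_L\cap\Theta$ occur, and we may keep one $L$ for each. By (2) and (3), $\mathcal K_\Theta$ is then the linear image of a bounded polyhedron. It is thus a compact convex subset of $\mathbb R^d$, where
$$d=J\,\frac{(N+1)(N+2)}2,\qquad d+1\le\frac{(N+1)^4}4.$$

Every valid scheme with $T\le N$, once labeled, has its array in $\mathcal K=\bigcap_\Theta\mathcal K_\Theta$. By Lemmas 3 and 4, every array in $\mathcal K$ gives a valid scheme with the same $r$. So $V_N$ is the minimum of the cost over the nonempty compact convex set $\mathcal K$. This proves i).

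For ii) we use Helly's theorem, a standard device in semi-infinite programming [18]: if a family of compact convex sets in $\mathbb R^d$ has empty intersection, then so does a subfamily of at most $d+1$ sets.

Let $v<V_N$. The sets $\mathcal K_\Theta\cap\{\text{cost}\le v\}$ have empty intersection, so this is already true for at most $d+1$ chains. Their union consists of at most $(N+1)^4/(4h)$ points $\theta_i\in(0,1)$. Every scheme with $T\le N$ and all $e(\theta_i)\le\alpha$ has cost greater than $v$. Minimizing the cost under these constraints is a feasible finite linear program. Duality gives weights $\lambda_i\ge0$ with
$$\mathsf E[T]+\sum_i\lambda_i\big(e(\theta_i)-\alpha\big)\ge v$$
for all schemes with $T\le N$. Inserting a scheme with $\sup e<\alpha$ shows that the weights stay bounded as $v\uparrow V_N$.

Take a sequence $v\uparrow V_N$ along which the number of points is constant, the weights converge, and each point is constant or strictly monotone. If the $i$th point has limit $\theta$, let $\xi_i=\theta-$ when it increases strictly, and $\xi_i=\theta+$ otherwise. For each fixed scheme, $\lim e(\theta_i)\le e(\xi_i)$. After discarding zero weights we obtain
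$$\mathsf E[T]+\sum_i\lambda_i\big(e(\xi_i)-\alpha\big)\ge V_N\quad\text{whenever }T\le N. \tag{19}$$
With Lemma 1 this gives (12). If $N\ge n_0$, the Hoeffding scheme of size $n_0$ gives $n_0-\alpha|\lambda|/2\ge0$ in (19).

For iii), combine (7) and (12):
$$\mathsf E[T]-V_N=\sum_i\lambda_i\big(\alpha-e(\xi_i)\big)+\sum_{|y|<N}r_y\Delta_y+\sum_y\int\big(C_y(L)-W_y\big)\mu_y(dL).$$
For a valid scheme every term is nonnegative, and the conditions in iii) say that all of them vanish.

For iv), note that the $c_j$ are algebraic and the orders $\prec_j$ are computable. Chains have bounded length, and $F_\theta(z)$ is piecewise polynomial in $(\theta,z,m)$. So the statement that $m$ is an array separating every chain is a first-order formula over the reals with algebraic coefficients. By Lemmas 3 and 4, the minimum cost of such an array is $V_N$. Effective quantifier elimination [19] produces $V_N$, an algebraic minimizer, and a semialgebraic description of (11). ∎

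**Proof of Theorem 2.** Since $n_0\ge2$, we have $N_*>h^{-2}\log(4/\alpha)\ge n_0$. Take $\lambda$ from Theorem 1 with $N=N_*$, so that $|\lambda|\le2n_0/\alpha$.

For a state with $t=|y|\ge1$ and $x=s/t$, we have $p_y(\theta)=p_y(x)\exp(-tK(x,\theta))$. The points $\theta=(1-\delta)x+\delta v$, $v\in[0,1]$, fill an interval of length $\delta$. They satisfy $\theta\ge(1-\delta)x$ and $1-\theta\ge(1-\delta)(1-x)$. Therefore
$$K\big(x,(1-\delta)x+\delta v\big)\le|\log(1-\delta)|,\qquad \pi_y\ge\beta(\delta)(1-\delta)^tp_y(x). \tag{20}$$
The Hoeffding window and Pinsker's inequality give $C_y\le|\lambda|\,p_y(x)\exp(-2th^2)$. Take $\delta=h^2/2$, so that $1-\delta\ge\exp(-h^2)$. Then
$$\frac{C_y}{\pi_y}\le\frac{2n_0\exp(-th^2)}{\alpha\,\beta(h^2/2)}<1\qquad\text{for }t\ge N_*.$$
Extend $W$ by $W_y=C_y$ for $|y|\ge N_*$. At these states $\Delta_y\ge\pi_y-C_y>0$. Hence the same $W$ solves (6) for every horizon $n\ge N_*$.

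Now take any valid scheme and $n>N_*$. If it has not stopped by time $n$, stop it there and report the Hoeffding window. The new error is at most $\alpha+2\exp(-2nh^2)$. Applying (7) and letting $n\to\infty$ gives
$$\mathsf E[T]\ge W_0-\alpha|\lambda|+\sum_{|y|=N_*}r_y\Delta_y=V_{N_*}+\sum_{|y|=N_*}r_y\Delta_y .$$
Thus $V=V_{N_*}$, and optimality forces $r_y=0$ whenever $|y|=N_*$. ∎

**Proof of Theorem 3.** Put $\ell=\log(1/\alpha)$, and keep $\lambda$ and $W$ from the preceding proof. Then $N_*=O(\ell)$, $\log n_0=o(\ell)$ and $|\lambda|\le\exp(\ell+o(\ell))$.

*Step 1: properties of $D$.* The function $D$ is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set. The minimum in (14) is also the infimum over two-point chains $\{u,v\}$, so $D$ is upper semicontinuous. For the same reason, the relatively open set $\{\theta:K(x,\theta)<D(x)\}$ has diameter at most $w$.

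The inequalities of Jensen and Cauchy–Schwarz give
$$K(x,u)+K(x,v)\ge-2\log\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big)\ge-\log\big(1-(v-u)^2\big).$$
Combining this with (20) for $\delta=w$, and evaluating at $x=\frac12$ and $x=0$, we find
$$\tfrac12|\log(1-w^2)|=D(\tfrac12)\le D(x)\le D(0)=|\log(1-w)|. \tag{21}$$

*Step 2: a bound for all valid schemes.* Fix $\theta$, $\rho>D(\theta)$ and $\epsilon\in(0,1)$. Choose a chain $\{u,v\}$ with $K(\theta,u),K(\theta,v)<\rho$, and let $n=\lfloor(1-\epsilon)\ell/\rho\rfloor$. With $\mathsf P_\theta$-probability tending to one, the likelihood ratios of $\theta$ against $u$ and against $v$ at time $n$ are both at most $\exp(n\rho)$. Every window misses $u$ or $v$. Hence, uniformly over valid schemes,
$$\mathsf P_\theta(T\le n)\le2\alpha\exp(n\rho)+o(1)\to0.$$
This and Fatou's lemma yield
$$\inf_{\text{valid}}\mathsf E[T|\theta]\ge\frac{(1-o(1))\,\ell}{D(\theta)},\qquad V\ge(1-o(1))\,\ell\int\frac{d\pi}{D}. \tag{22}$$

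*Step 3: the mass of $\lambda$.* Fix $\delta\in(0,1)$ and a closed interval $B$ of positive length contained in $(0,1-w)$ or in $(w,1)$. Let $\lambda(B)$ be the total weight of the one-sided points located in $B$. We claim that
$$\lambda(B)\ge\exp((1-\delta)\ell)\quad\text{for all small }\alpha. \tag{23}$$

We construct a scheme that saves samples by allowing a larger error on $B$. Let $\kappa=1-\delta$ on $B$ and $\kappa=1$ elsewhere, and let $n=\lceil\ell/h^2\rceil$. Let $T'$ be the first $t\ge1$ at which
$$\Gamma_t=\{\theta:\ tK(S_t/t,\theta)<\kappa(\theta)\ell+\log(2n)\}$$
has diameter at most $w$, and report a window containing $\Gamma_{T'}$. Pinsker's inequality gives $T'\le n$ for small $\alpha$. Summing the Chernoff bound $\mathsf P_\theta(tK(S_t/t,\theta)\ge c)\le2\exp(-c)$ over $t\le n$ shows that the error is at most $\alpha^{\kappa(\theta)}$.

Suppose that $G$ is positive and continuous on a relatively open set, and that for each $x$ in this set, $\{\theta:K(x,\theta)<\kappa(\theta)G(x)\}$ has diameter at most $w$. Apply the law of large numbers at time $\lceil(1+\epsilon)\ell/G(x)\rceil$. Since $T'/\ell$ is bounded, we get
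$$\limsup_{\alpha\to0}\mathsf E[T'|x]/\ell\le1/G(x)$$
on that set. By Step 1 we may take $G=D$ on all of $[0,1]$.

On some open interval we can do strictly better. By symmetry assume $B\subset(0,1-w)$. Take $u$ in the interior of $B$ and $x_0\in(u,u+w)$ with $K(x_0,u)=K(x_0,u+w)$. For $u'\in B\cap(u,x_0)$ put
$$G(x)=\min\Big\{K(x,\min B),\ \frac{K(x,u')}{1-\delta},\ K(x,u'+w)\Big\}.$$
If $x\in(u',u'+w)$, then $K(x,\theta)\ge\kappa(\theta)G(x)$ for all $\theta\notin[u',u'+w]$, so $G$ has the required property. For $u'$ close to $u$ we have $G(x_0)>K(x_0,u)\ge D(x_0)$. Thus $G>D$ near $x_0$.

Since $\pi$ has full support, the reverse Fatou lemma gives $\limsup\mathsf E[T']/\ell<\int d\pi/D$. By (22), $V-\mathsf E[T']\to\infty$. On the other hand, (7) gives
$$V=W_0-\alpha|\lambda|\le\mathsf E[T']+\lambda(B)\,\alpha^{1-\delta}.$$
This proves (23).

*Step 4: no early stopping.* By continuity and compactness, there are finitely many pairs of intervals $(B,B')$ as in Step 3, each pair at distance greater than $w$, such that every $x\in[0,1]$ satisfies $K(x,\cdot)\le D(x)+\delta$ on $B\cup B'$ for one of the pairs. A window misses all of $B$ or all of $B'$. For small $\alpha$, every state therefore satisfies
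$$C_y\ge p_y(x)\exp\big((1-\delta)\ell-t(D(x)+\delta)\big),$$
where $t=|y|$ and $x=s/t$, with $x$ arbitrary if $t=0$.

We can bound $W_y$ by taking $n_0$ further samples and reporting their Hoeffding window:
$$W_y\le n_0\pi_y+\frac\alpha2\sum_i\lambda_i\,p_y(\xi_i)\le2n_0\,p_y(x).$$
If $q_y>0$, then $C_y=W_y$, so $t(D(x)+\delta)\ge(1-\delta)\ell-\log(2n_0)$. As $\delta$ is arbitrary and $\min D>0$, we get $tD(x)\ge(1-o(1))\ell$ uniformly over these states.

*Step 5: no late stopping.* By Step 1, $C_y\le|\lambda|\,p_y(x)\exp(-tD(x))$. If $r_y>0$, then $\Delta_y=0$, so $C_y\ge\pi_y$. By (20),
$$tD(x)\le\log\big(|\lambda|/\beta(\delta)\big)+N_*|\log(1-\delta)|.$$
Again $\delta$ is arbitrary, so $tD(x)\le(1+o(1))\ell$ uniformly over these states. For small $\alpha$, each stopping state has a predecessor with $r>0$. Its time index tends to infinity by Step 4, and $D$ is uniformly continuous. This proves (15).

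The scheme stops somewhere on the word $000\ldots$ and somewhere on the word $0101\ldots$. Hence (15) and (21) give (16). Finally, since $t_{\rm lo}\to\infty$, the strong law gives $S_{T_{\rm o}}/T_{\rm o}\to\theta$ in probability. As $T_{\rm o}/\ell$ is bounded, (15) and (22) give (17). ∎

**Proof of Theorem 4.** We keep the given $(q,r)$, in which $q_0=0$.

*Step 1: ordering the extreme states.* The valid families $(\mu_y)$ with masses $q_y$ form a weakly compact set, because coverage at each $\theta$ is upper semicontinuous in $\mu$. Choose a family that minimizes the weakly continuous functional $\int_0^1e(\theta)\,d\theta$.

Let $y=(s,0)$ and $y'=(0,f)$ with $s,f\ge1$. Suppose that $\mu_y\otimes\mu_{y'}$ charges $\{L<L'\}$. For each such pair put $x=(L+L'+w)/2$. Move mass $\epsilon p_{y'}(x)$ of state $y$ from $L$ to $L'$, and mass $\epsilon p_y(x)$ of state $y'$ from $L'$ to $L$. Integrate these moves against $\mu_y\otimes\mu_{y'}$. For small $\epsilon$ the measures remain nonnegative. Each pair changes the coverage at $\theta$ by
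$$\epsilon\,\big[p_{y'}(x)p_y(\theta)-p_y(x)p_{y'}(\theta)\big]\,\big[\mathbf 1_{I_{L'}}(\theta)-\mathbf 1_{I_L}(\theta)\big].$$
The first bracket has the sign of $\theta-x$, and so does the second wherever it is nonzero. Thus validity is preserved and $\int e$ strictly decreases, a contradiction.

Label each $L$ with the first cell containing it. Since $(0,f)\prec_j(s,0)$ for all $j$, the resulting array has the following property:

(∗) Every nonempty block of a state $(0,f)$ precedes every nonempty block of a state $(s,0)$.

*Step 2: creating slack.* By Lemma 3 the array separates every chain. Let $a,b$ be as in (10). The same construction from the right gives $\bar a,\bar b$ with
$$\bar b(\theta)=\inf_{\theta+w<\theta'<1}\bar a(\theta'),\qquad F_\theta(\bar b(\theta))-F_\theta(\bar a(\theta))=\gamma,$$
where $\inf\varnothing=M$. Concatenate a chain ending at $\theta$ with one starting above $\theta+w$, and apply (9). This shows that $b\le\bar b$, and hence $a\le\bar a$.

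Let $A\subset(0,1)$ be an interval of length at most $w$. Assign to $\theta$ the range $(a(\theta),b(\theta)]$ if $\theta$ is left of $A$, the range $(a(\theta),\bar b(\theta)]$ if $\theta\in A$, and the range $(\bar a(\theta),\bar b(\theta)]$ if $\theta$ is right of $A$. Whenever $\theta-\theta'>w$, the range of $\theta'$ lies below that of $\theta$. So (11), with the new upper ends in place of $b$, covers $\theta$ whenever $Z$ is in its range.

This scheme is valid, and it has $e(\theta)<\alpha$ at each $\theta\in A$ with $b(\theta)<\bar b(\theta)$. Mix these schemes over a finite cover of $(0,1)$ by intervals $A$. It remains to show that the set $\{b=\bar b\}$ is finite.

*Step 3: a system of identities.* The four functions are semialgebraic. Such functions are continuous, and constant or strictly monotone, on each of finitely many intervals [20]. Suppose $\{b=\bar b\}$ is infinite. It then contains an open interval $O$, on which also $a=\bar a$.

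Shrink $O$ so that each translate $O+iw$, $i\in\mathbb Z$, that meets $(0,1)$ lies inside $(0,1)$, and the four functions are continuous on it. We may also assume that on each such translate, each of the nondecreasing functions $a,\bar b$ is either constant or strictly increasing with values inside a single block.

Where $a$ is strictly increasing, (10) and continuity give $a(\theta)=b(\theta-w)$. Similarly, where $\bar b$ is strictly increasing, $\bar b(\theta)=\bar a(\theta+w)$. Move left from $O$ in steps of $w$ until $a$ is constant, and right until $\bar b$ is constant. Both searches end, because $a=0$ on $(0,w]$ and $\bar b=M$ on $[1-w,1)$.

For $u$ in an open interval, we obtain points $x_i=u+iw\in(0,1)$, $1\le i\le k$, and functions $z_0(u)<\cdots<z_k(u)$ with
$$F_{x_i}(z_i)-F_{x_i}(z_{i-1})=\gamma,\qquad a(x_i)\le z_{i-1},\qquad z_i\le\bar b(x_i). \tag{24}$$
Here $z_0$ and $z_k$ are constant. For $0<i<k$, the function $z_i$ stays inside one block, belonging to a state $y_i$. On this block $F_x(z)=Q_i(x)+z\,p_{y_i}(x)$ for a polynomial $Q_i$.

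Solving the equations in (24) from the left shows that $z_i$ is rational in $u$, with poles only where $x_j\in\{0,1\}$ for some $j\le i$. Solving from the right allows poles only where $x_j\in\{0,1\}$ for some $j>i$. These two sets of $u$ are disjoint, since $0<x_{j'}-x_j<1$ for $j<j'$. Hence each $z_i$ is a polynomial, and the equations become polynomial identities in $u$.

*Step 4: the contradiction.* Fix $u_0$ in the interval and write $z_i^*=z_i(u_0)$. If $x_1(u_0)<1-w$, then $z_1^*\le\bar a(\theta')$ for all $\theta'$ near $1$, so $F_{\theta'}(z_1^*)\le\alpha$. Letting $\theta'\to1$ gives
$$F_1(z_1^*)\le\alpha<\gamma. \tag{25}$$

Let $k\ge2$, so that $x_1(u_0)<1-w$. If $y_1$ contains a failure, then $p_{y_1}(1)=0$. Evaluating the first identity at the value of $u$ for which $x_1=1$ gives $F_1(z_1^*)-F_1(z_0^*)=\gamma$, contrary to (25). Thus $y_1=(s,0)$. By symmetry $y_{k-1}=(0,f)$. Since $q_0=0$, we have $s,f\ge1$. Now $z_1^*\le z_{k-1}^*$ contradicts (∗).

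If $k=1$, then $F_x(z_1^*)-F_x(z_0^*)=\gamma$ for all $x$. By (25) and its mirror image, $1-w\le x_1(u_0)\le w$. But then $z_0^*=0$ and $z_1^*=M$, which gives $\gamma=1$, again a contradiction. ∎

**Proof of Theorem 5.** Put
$$\eta=\frac{\varepsilon}{8n_0},\qquad N=\left\lceil\frac{\log(1/(\alpha\eta))}{2h^2}\right\rceil\ge n_0,\qquad u=\frac{\alpha\eta}N .$$
Let $\mathcal G_0$ consist of $0$, $1$ and the numbers $u(1+\frac{\eta}{2N})^i\le1$, $i\ge0$. Let $\mathcal G=(\mathcal G_0+w\mathbb Z)\cap[0,1]$. This grid has $O\big(\frac{N}{h\eta}\log\frac{N}{\alpha\eta}\big)$ points. The polytope consists of the nonnegative solutions $(r,\mu)$ of (2), with every $\mu_y$ supported on $\mathcal G\cap[0,1-w]$, that satisfy
$$e(g+)\le\alpha(1-2\eta)\qquad\text{for all }g\in\mathcal G\setminus\{1\}. \tag{26}$$

We first check validity. Let $g<g'$ be consecutive grid points and $\theta\in[g,g']$. A window with endpoints on the grid that contains $g+$ contains $\theta$. If $g'\le u$, the laws of $N$ samples under $\theta$ and $g$ differ by at most $Nu=\alpha\eta$ in total variation. Otherwise $g\ge u$, and
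$$p_y(\theta)\le\Big(1+\frac\eta{2N}\Big)^Np_y(g)\le(1+\eta)\,p_y(g).$$
In either case $e(\theta)\le(1+\eta)e(g+)+\alpha\eta\le\alpha$.

Now take any valid scheme and truncate it at $N$, as in the proof of Theorem 2. Its error is then at most $\alpha(1+2\eta)$. With probability $8\eta$, use instead the Hoeffding scheme of size $n_0$. The mixture has error at most $\alpha(1-2\eta)$, and its expected sample size exceeds the original by at most $8\eta n_0=\varepsilon$ at every $\theta$. Finally, round $L$ up to the grid, which contains $1-w$. Any window that contained a point $g+$ with $g\in\mathcal G$ still contains it, so (26) holds.

For a prior, we minimize $\sum_yr_y\pi_y$ over the polytope. For the minimax criterion, coupling shows that $\mathsf E[T|\theta]$ is $N^2$-Lipschitz in $\theta$ when $T\le N$. We therefore use the polytope for $\varepsilon/2$ and minimize the maximum of $\mathsf E[T|\theta]$ over a grid of mesh $\varepsilon/(2N^2)$. Both problems are linear programs of polynomial size whose coefficients have polynomial bit length, so they can be solved in polynomial time. ∎

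## References

[1] T. Yaacoub, G. V. Moustakides and Y. Mei, "Optimal stopping for interval estimation in Bernoulli trials," arXiv:1711.06912, 2017.

[2] Y. S. Chow and H. Robbins, "On the asymptotic theory of fixed-width sequential confidence intervals for the mean," *Ann. Math. Statist.*, vol. 36, 1965.

[3] J. Frey, "Fixed-width sequential confidence intervals for a proportion," *Amer. Statist.*, vol. 64, 2010.

[4] Z. Chen and X. Chen, "Exact group sequential methods for estimating a binomial proportion," *J. Probab. Stat.*, Article 603297, 2013.

[5] T. Z. Asparouhov, *Sequential Fixed Width Confidence Intervals*, Ph.D. thesis, California Institute of Technology, 2000.

[6] J. Bartroff and A. Chakraborty, "Shortest fixed-width confidence intervals for a bounded parameter: The Push algorithm," arXiv:2511.13694, 2025.

[7] J. Kiefer and L. Weiss, "Some properties of generalized sequential probability ratio tests," *Ann. Math. Statist.*, vol. 28, 1957.

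[8] G. Lorden, "Structure of sequential tests minimizing an expected sample size," *Z. Wahrsch. Verw. Gebiete*, vol. 51, 1980.

[9] A. Novikov, "A numerical approach to sequential multi-hypothesis testing for Bernoulli model," arXiv:2212.05151, 2022.

[10] M. Fauß and A. M. Zoubir, "A linear programming approach to sequential hypothesis testing," arXiv:1501.05870, 2015.

[11] S. Baas, A. Braaksma and R. J. Boucherie, "Constrained Markov decision processes for response-adaptive procedures in clinical trials with binary outcomes," arXiv:2401.15694, 2024.

[12] M. N. Ghosh, "Uniform approximation of minimax point estimates," *Ann. Math. Statist.*, vol. 35, 1964.

[13] S. Karlin and H. Rubin, "The theory of decision procedures for distributions with monotone likelihood ratio," *Ann. Math. Statist.*, vol. 27, 1956.

[14] M. Zeytinoglu and M. Mintz, "Optimal fixed size confidence procedures for a restricted parameter space," *Ann. Statist.*, vol. 12, 1984.

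[15] S. N. Ray, "Bounds on the maximum sample size of a Bayes sequential procedure," *Ann. Math. Statist.*, vol. 36, 1965.

[16] G. Schwarz, "Asymptotic shapes of Bayes sequential testing regions," *Ann. Math. Statist.*, vol. 33, 1962.

[17] A. Garivier and E. Kaufmann, "Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models," *Sequential Anal.*, vol. 40, 2021.

[18] J. M. Borwein, "Direct theorems in semi-infinite convex programming," *Math. Programming*, vol. 21, 1981.

[19] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
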